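\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of Weight Alignment\\ in Contrastive Self-supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning can leave part of the embedding space unused. The central theorem in the explanation of Jing, Vincent, LeCun and Tian says that the two layers of a linear network align under the InfoNCE gradient flow. Here, we prove this theorem by evaluating one conservation law on singular vectors twice. The first evaluation shows that the weights diverge. The second shows that they align, at a sharp rate. The proof needs no perturbation theory, no limiting eigendecomposition and no estimate on the loss. The original statement leaves its hypotheses at $t=+\infty$ undefined. We require positive definiteness also at finite limit points, if there are any, and we compare singular values after normalization. Explicit InfoNCE examples show that the statement is false without either convention.
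\end{abstract}

\section{Introduction}

Contrastive methods learn representations by attracting two views of one sample and repelling different samples. \citet{jing} observed that the resulting embeddings may still lie near a proper subspace, a phenomenon called \emph{dimensional collapse}. They identified two causes, strong augmentation and implicit regularization. Their main theorem (Theorem~2 there) concerns the second cause: in a two-layer linear network, the right singular vectors of the upper layer align with the left singular vectors of the lower layer. Their singular value dynamics and their method DirectCLR are both built on it.

The original proof starts from a conservation law and then takes two steps. It infers that the weight norms diverge from the fact that they increase. It then equates two Gram matrices at $t=+\infty$ and appeals to uniqueness of the eigendecomposition. The first inference is invalid, and the conclusion can fail with it. The second needs a rescaling and a result on the stability of eigenvectors. We replace each step with a one-line consequence of the conservation law.

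This paper makes the following contributions:
\begin{itemize}
\item We give a complete, elementary proof of the alignment theorem, with the rate $O(\|W_1\|_F^{-2})$. The whole proof is Appendix~\ref{app:align}.
\item We show that the printed statement is false if positive definiteness is required at finite times only, or if the limiting singular values are not normalized. These are the only two points at which we qualify its hypotheses. Under small augmentation, the first qualification excludes only a null set of initializations.
\item We prove the other two theorems of \citet{jing} in a few lines each. Our theorem numbers agree with theirs.
\end{itemize}

\section{Related Works}

\textbf{Dynamics of Contrastive Learning} The model, the gradient formula in Lemma~\ref{lem:grad} and the three theorems are due to \citet{jing}. \citet{tian} extends the gradient formula to a family of contrastive losses, and shows that, with frozen pair weights and normalized layers, nondegenerate local optima are aligned and of rank one. We know of no later proof of the alignment theorem for the InfoNCE flow itself.

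\medskip\noindent
\textbf{Implicit Regularization} The conservation law appears in \citet{arora} and \citet{du}, and \citet{min} use it to bound convergence rates. The work closest to ours is \citet{ji}, who prove divergence and then alignment of the top singular vectors for scalar-output networks on separable data. We borrow from them the idea of writing the law as an equality of increments and evaluating it on singular vectors. Their divergence proof combines the decrease of the risk with a gradient bound that comes from the margin. In our proof, the algebraic inequality in Eqn~\ref{eq:growth} takes the place of both.

\medskip\noindent
\textbf{Perturbation of Eigenvectors} Placing the difference of two symmetric matrices between their eigenvectors is a classical device, which underlies the theorem of \citet{dk}. We use this one-line identity and none of the theory built on it. \citet[Sec.~5.3.1]{wendin} also use the conservation law to relate misalignment to singular values, for nearly balanced networks with squared loss.

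\section{Contrastive Loss in Linear Networks}

Fix samples $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$, and augmented views $x_i'$. Write $r_{ij}=x_i-x_j$ and $\delta_i=x_i'-x_i$. For the embedding $z=Wx$ with $W\in\mathbb R^{d\times d}$, the InfoNCE loss is
\begin{equation}\label{eq:loss}
L=\sum_i\Big(\tfrac12|W\delta_i|^2+\log Z_i\Big),\qquad
Z_i=e^{-|W\delta_i|^2/2}+\sum_{j\ne i}e^{-|Wr_{ij}|^2/2}.
\end{equation}

\begin{lemma}\label{lem:grad}
The gradient of the loss is $\nabla_WL=-WX$, where
\begin{equation}\label{eq:X}
X=\sum_i\sum_{j\ne i}\alpha_{ij}\big(r_{ij}r_{ij}^T-\delta_i\delta_i^T\big),\qquad
\alpha_{ij}=e^{-|Wr_{ij}|^2/2}/Z_i .
\end{equation}
\end{lemma}

The calculation is in Appendix~\ref{app:grad}. The matrix $X$ is the difference $\hat\Sigma_0-\hat\Sigma_1$ between the weighted data and augmentation covariances of \citet{jing}. It is symmetric and depends continuously on $W$.

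\section{Strong Augmentation}

A single layer follows the flow $\dot W=WX$. The first mechanism of collapse concerns this flow with $X$ frozen.

\begin{theorem}\label{thm:strong}
If $X$ is fixed and has $m\ge1$ negative eigenvalues, counted with multiplicity, then the $m$ smallest singular values of $W(t)$ tend to zero.
\end{theorem}

The proof, in Appendix~\ref{app:strong}, applies the flow to an eigenvector of $X$.

\section{Implicit Regularization}

\subsection{Gradient Flow Dynamics}

Now let $W=W_2W_1$ with $W_1,W_2\in\mathbb R^{d\times d}$, and let $X$ vary with $W$. By Lemma~\ref{lem:grad} and the chain rule, the gradient flow is
\begin{equation}\label{eq:flow}
\dot W_1=W_2^TWX,\qquad \dot W_2=WXW_1^T .
\end{equation}
It exists for all $t\ge0$: since $L\ge0$, the weights move a distance of at most $\sqrt{t\,L(W(0))}$ by time $t$.

\subsection{Weight Alignment}

At each time, take any singular value decompositions $W_l=U_lS_lV_l^T$ with singular values $\sigma_l^1\ge\dots\ge\sigma_l^d$. Denote the columns of $U_l$ and $V_l$ by $u_l^k$ and $v_l^k$. The \emph{alignment matrix} is the orthogonal matrix $A=V_2^TU_1$. Singular pairs are defined only up to sign, and we choose the signs so that $A_{kk}\ge0$.

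\begin{theorem}[Alignment]\label{thm:align}
Suppose that
\begin{enumerate}
\item[(i)] $W_2(0)W_1(0)\ne0$;
\item[(ii)] $X$ is positive definite along the trajectory $(W_1(t),W_2(t))$, including at its finite limit points, if it has any;
\item[(iii)] for $l=1,2$, the singular values of $W_l/\|W_l\|_F$ converge to $d$ distinct limits.
\end{enumerate}
Then $\|W_1\|_F,\|W_2\|_F\to\infty$ and $A\to I$. More precisely, $\|A-I\|_F=O(\|W_1\|_F^{-2})$.
\end{theorem}

The proof is in Appendix~\ref{app:align}. The idea is that $W_1W_1^T$ and $W_2^TW_2$ receive the same increment during training. Its trace $\rho$ is at most $\sqrt d\,\|W\|_F$, so the product stays away from zero and the growth cannot stop. The gaps between squared singular values then have order $\rho$, while the difference of the two Gram matrices stays constant. This forces the off-diagonal entries of $A$ to be $O(1/\rho)$.

\medskip\noindent
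\textbf{Relation to the original statement.} \citet{jing} assume that $W_2W_1\ne0$ and $X\succ0$ for all $t$, and that $W_1(+\infty)$ and $W_2(+\infty)$ have distinct singular values. Hypothesis (i) is their first assumption, needed only at time zero. Hypothesis (ii) is their second, with $t=+\infty$ included whenever it corresponds to finite weights. Their proof asserts that the weights diverge, and for every trajectory on which that assertion is true, the clause on limit points is void. Hypothesis (iii) is their third, with the limit of a diverging matrix taken after normalization. As in the original, the dimension is arbitrary, $X$ varies in time, and the initialization need not be small, balanced or of full rank.

\subsection{Singular Value Dynamics}

\begin{theorem}\label{thm:sigma}
Along differentiable singular value decompositions, at any time when $A=I$,
\[
\dot\sigma_1^k=\sigma_1^k(\sigma_2^k)^2\,(v_1^k)^TXv_1^k,\qquad
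\dot\sigma_2^k=\sigma_2^k(\sigma_1^k)^2\,(v_1^k)^TXv_1^k .
\]
\end{theorem}

Appendix~\ref{app:sigma} has the proof. \citet{jing} go on to argue, from these equations and from experiments, that the embedding becomes low-rank. We make no claim about that step.

\section{Ablation of the Hypotheses}

We now remove each convention at $t=+\infty$ in turn. Nothing in this section is used to prove Theorem~\ref{thm:align}.

\begin{proposition}[Limit points are needed]\label{prop:finite}
There is an InfoNCE flow with $d=2$ such that $W_2W_1\ne0$ and $X\succ0$ at all finite times, both layers converge to finite matrices with distinct singular values, and $A_{11}$ converges to a number in $(0,1)$.
\end{proposition}

\begin{proposition}[Normalization is needed]\label{prop:norm}
There is an InfoNCE flow with $d=3$ that satisfies (i) and (ii), such that the singular values of each layer have distinct limits in $[0,+\infty]$, and $A$ stays away from every signed permutation matrix.
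\end{proposition}

The first failure is exceptional when each view is closer to its own sample than any other sample is.

\begin{proposition}[Small augmentation]\label{prop:generic}
Suppose that $|\delta_i|<|r_{ij}|$ for all $i\ne j$. Then, for Lebesgue-almost every initialization, positive definiteness of $X$ at all finite times implies (ii).
\end{proposition}

These propositions are proved in Appendix~\ref{app:ablation}. A variant of the first example satisfies (i)--(iii) and has $|A_{12}|=\|W_1\|_F^{-2}$, so the rate in Theorem~\ref{thm:align} cannot be improved.

\section{Conclusions}

Divergence and alignment of the weights both follow from the equal increments of two Gram matrices. The argument uses only that $X$ is symmetric, continuous in the weights and positive definite. It therefore applies to any flow of the form in Eqn~\ref{eq:flow} that exists for all time and satisfies (i)--(iii).

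\appendix

\section{Delayed Proofs}

\subsection{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

\begin{proof}
We have $\nabla_W\frac12|Wy|^2=Wyy^T$ for any vector $y$. Hence the $i$-th term of Eqn~\ref{eq:loss} has gradient
\[
\big(1-e^{-|W\delta_i|^2/2}/Z_i\big)W\delta_i\delta_i^T-\sum_{j\ne i}\alpha_{ij}Wr_{ij}r_{ij}^T .
\]
The factor in parentheses equals $\sum_{j\ne i}\alpha_{ij}$. Summing over $i$ gives $-WX$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\begin{proof}
If $Xv=\lambda v$ with $\lambda<0$, then $\frac{d}{dt}(Wv)=\lambda Wv$, so $Wv\to0$. Thus $W$ tends to zero on a fixed subspace of dimension $m$. By the min-max formula, its norm on this subspace bounds its $m$ smallest singular values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:align}}\label{app:align}

\begin{proof}
Eqn~\ref{eq:flow} gives $\dot W_1W_1^T=W_2^TWXW_1^T=W_2^T\dot W_2$. Add the transpose and integrate:
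\begin{equation}\label{eq:D}
D:=W_1W_1^T-W_1(0)W_1(0)^T=W_2^TW_2-W_2(0)^TW_2(0).
\end{equation}
Put $\rho=\tr D$. Then $\|W_l\|_F^2=\|W_l(0)\|_F^2+\rho$ and $\dot\rho=2\tr(WXW^T)$. By (i) and (ii), $\rho$ is nondecreasing and $\rho(1)>0$.

\medskip\noindent
\emph{Divergence.} Evaluate Eqn~\ref{eq:D} on $u_1^k$. Both subtracted matrices are positive semidefinite, so
\begin{equation}\label{eq:growth}
(u_1^k)^TDu_1^k\le\min\big\{(\sigma_1^k)^2,\ |W_2u_1^k|^2\big\}\le\sigma_1^k\,|W_2u_1^k|=|Wv_1^k| .
\end{equation}
Summing over $k$ gives $\rho\le\sqrt d\,\|W\|_F$. If $\rho$ were bounded, the trajectory would have compact closure, on which $X\succeq cI$ for some $c>0$ by (ii). Then $\dot\rho\ge2c\|W\|_F^2\ge2c\rho(1)^2/d$ for all $t\ge1$, a contradiction. Hence $\rho\to\infty$.

\medskip\noindent
\emph{Alignment.} Evaluate Eqn~\ref{eq:D} between $v_2^i$ and $u_1^j$. With the constant matrix $C=W_1(0)W_1(0)^T-W_2(0)^TW_2(0)$, this gives
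\begin{equation}\label{eq:entry}
\big((\sigma_1^j)^2-(\sigma_2^i)^2\big)A_{ij}=(v_2^i)^TCu_1^j=O(1).
\end{equation}
Since $\|W_l\|_F^2/\rho\to1$, hypothesis (iii) says that $(\sigma_1^j)^2/\rho\to a_j$ and $(\sigma_2^i)^2/\rho\to b_i$, where $a_1>\dots>a_d$ and $b_1>\dots>b_d$. Thus $A_{ij}=O(1/\rho)$ whenever $a_j\ne b_i$. Each row of $A$ is a unit vector, so each $b_i$ equals some $a_j$, and the two ordered lists coincide. Therefore $A_{ij}=O(1/\rho)$ for all $i\ne j$. Finally, $0\le1-A_{ii}\le1-A_{ii}^2=\sum_{j\ne i}A_{ij}^2$, so $\|A-I\|_F=O(1/\rho)$.
\end{proof}

\noindent
\textbf{Remark.} The limits in (iii) need not exist. Weyl's inequality gives $|(\sigma_1^i)^2-(\sigma_2^i)^2|\le\|C\|_2$, so Eqn~\ref{eq:entry} yields $|(\sigma_1^j)^2-(\sigma_1^i)^2|\,|A_{ij}|\le2\|C\|_2$ at every time. Hence $A\to I$ as soon as the gaps between the squared singular values of $W_1$ diverge, however slowly.

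\subsection{Proof of Theorem~\ref{thm:sigma}}\label{app:sigma}

\begin{proof}
Drop the index $k$ and differentiate $\sigma_l=u_l^TW_lv_l$. A unit vector is orthogonal to its derivative, so $\dot\sigma_l=u_l^T\dot W_lv_l$. When $u_1=v_2$, we have $W_2u_1=\sigma_2u_2$, $W_1^Tv_2=\sigma_1v_1$ and $u_2^TW=\sigma_1\sigma_2v_1^T$. Eqn~\ref{eq:flow} then gives
\[
\dot\sigma_1=\sigma_2\,u_2^TWXv_1=\sigma_1\sigma_2^2\,v_1^TXv_1,\qquad
\dot\sigma_2=\sigma_1\,u_2^TWXv_1=\sigma_2\sigma_1^2\,v_1^TXv_1 .\qedhere
\]
\end{proof}

\section{Ablation Detail}\label{app:ablation}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Take the four points of $\{0,1\}^2$ as samples, and let $\delta_i=\varepsilon e_1$. Suppose $W=we_1e_1^T$ and put $q=e^{-w^2/2}$. Each sample has one horizontal, one vertical and one diagonal difference $r_{ij}$. Their weights are $q/Z$, $1/Z$ and $q/Z$, where $Z=q^{\varepsilon^2}+1+2q$. The off-diagonal terms in Eqn~\ref{eq:X} cancel, leaving
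\[
X=\frac4Z\diag\big(2q-\varepsilon^2(1+2q),\ 1+q\big).
\]
Consider
\[
W_1=\begin{pmatrix}\cosh s&0\\ \sinh s&0\end{pmatrix},\qquad
W_2=\begin{pmatrix}\sinh s&\cosh s\\0&0\end{pmatrix},\qquad s>0 .
\]
Their product is $we_1e_1^T$ with $w=\sinh2s$, and they solve Eqn~\ref{eq:flow} when $\dot s=wX_{11}$. Both have singular values $\sqrt{\cosh2s}$ and $0$, and $A_{11}=\tanh2s$.

Set $\varepsilon=1/2$ and $w(0)=1$. Then $X_{11}=(6q-1)/Z$ is positive for $0<w<w_*:=\sqrt{2\log6}$ and vanishes at $w_*$. By uniqueness for the scalar equation, $w$ increases to $w_*$ without reaching it. So $W\ne0$ and $X\succ0$ at all finite times, and both layers converge to matrices with distinct singular values. However,
\[
A_{11}\to\frac{w_*}{\sqrt{1+w_*^2}}\approx0.88 .\qedhere
\]
\end{proof}

\noindent
\textbf{Remark.} With $\varepsilon=0$, the matrix $X$ is positive definite for every $w$. The same family then satisfies (i)--(iii), and $|A_{12}|=1/\cosh2s=\|W_1\|_F^{-2}$.

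\subsection{Proof of Proposition~\ref{prop:norm}}

\begin{proof}
Take the six samples $(\pm1,0,0)$, $(\pm2,1,0)$, $(\pm3,0,1)$, and let $\delta_i=0$. The differences $r_{ij}$ span $\mathbb R^3$, so $X\succ0$ for every $W$. The sample set is invariant under reflection of the first coordinate. Hence $X=\diag(\xi,Y)$ whenever $W$ is block diagonal with blocks of sizes $1$ and $2$. In each $r_{ij}$, the first coordinate has square at least $1$ and the other two have squares summing to at most $2$. It follows that $\|Y\|_2\le\tr Y\le2\xi$.

Weights of the form $W_l=\diag(a,B_l)$ keep this form, with
\[
\dot a=a^3\xi,\qquad \dot B_1=B_2^TB_2B_1Y,\qquad \dot B_2=B_2B_1YB_1^T .
\]
Start from $a(0)\ge6$, $B_1(0)=\diag(2,1)$ and $B_2(0)=\diag(2,1)R$, where $R$ is the rotation by $\pi/4$. The first equation gives
\[
\int_0^\infty\|Y\|_2\,dt\le\int_0^\infty2\xi\,dt\le a(0)^{-2}.
\]
While both $\|B_l\|_2\le3$, we have $\|\dot B_l\|_2\le27\|Y\|_2$, so each $B_l$ travels a distance of at most $27a(0)^{-2}<1$. The bound $\|B_l\|_2\le3$ therefore persists, and each $B_l$ converges. Also $a\to\infty$, since otherwise $\xi$, and hence $\dot a$, would be bounded below by a positive constant.

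For large $a(0)$, each $B_l$ stays as close to $B_l(0)$ as we wish. The singular values of each layer then tend to $+\infty$, a number near $2$ and a number near $1$. All entries of the lower $2\times2$ block of $A$ stay near $1/\sqrt2$ in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

This proof uses two published results. First, a bounded trajectory of the gradient flow of a real-analytic function converges to a critical point \citep{loj}. Second, let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$ with everywhere invertible derivative. Then the points whose iterates converge to a fixed point at which the derivative has an eigenvalue of modulus greater than $1$ form a null set \citep[Theorem~2]{lee}.

\begin{proof}
Discard the null set where $W_2(0)$ is singular, and suppose $X\succ0$ at all finite times. The function $\rho$ of Appendix~\ref{app:align} is nondecreasing. If it is unbounded, there are no finite limit points and (ii) holds. Otherwise the trajectory converges to a critical point. Since $\frac{d}{dt}(W_2W_2^T)=2WXW^T\succeq0$, the limit of $W_2$ is invertible.

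Evaluate all matrices at this critical point. From $W_2^TWX=0$ we get $WX=0$. Moreover,
\[
\tr X=\sum_i\sum_{j\ne i}\alpha_{ij}\big(|r_{ij}|^2-|\delta_i|^2\big)>0 ,
\]
so $Xv=\kappa v$ for some unit vector $v$ and some $\kappa>0$. Then $Wv=0$, and there is also a unit vector $y$ with $y^TW=0$. Replacing $W_1$ with $W_1+sW_2^{-1}yv^T$ adds $s^2vv^T$ to $W^TW$. The loss is a smooth function of $W^TW$ with gradient $-X/2$, by the calculation in Appendix~\ref{app:grad}. It therefore changes by $-\kappa s^2/2+O(s^4)$, and its Hessian $H$ with respect to $(W_1,W_2)$ has a negative eigenvalue.

The time-one map of the flow is smooth and has everywhere invertible derivative. At the critical point this derivative is $e^{-H}$, which has an eigenvalue greater than $1$. The initializations that lead to such a limit thus form a null set.
\end{proof}

\end{document}
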